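# A short proof of the comparison theorem for the MRTR and GLTR methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Feng recently introduced a minimal residual method (MRTR) for the trust-region subproblem. Their main theorem bounds the distance between the MRTR and generalized Lanczos trust-region (GLTR) iterates, and the difference of their norms, in exact arithmetic. Its proof quotes an estimate from the convergence theory of GLTR and a decay theorem for analytic functions of banded matrices. We give a short proof that quotes neither: one elementary identity for tridiagonal matrices is applied to two explicit polynomials. The first bound is recovered unchanged. The second is recovered with one of its two terms removed, and its decay constants are given explicitly in terms of a spectral interval.

**Keywords:** trust-region subproblem; generalized Lanczos trust-region method; minimal residual method; tridiagonal matrix; Chebyshev polynomial

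## 1. Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $\mathbf g\ne\mathbf 0$ and a radius $\Delta>0$, the *trust-region subproblem* (TRS) is

$$\min_{\|\mathbf x\|\le\Delta}\ \tfrac12\mathbf x^TA\mathbf x+\mathbf x^T\mathbf g. \tag{1.1}$$

It determines the step of a trust-region method for nonlinear optimization [1], and it can be treated by matrix factorizations [2], truncated conjugate gradients (CG) [3], or eigenvalue computations [4]. For large $n$, the GLTR method [5] restricts (1.1) to a Krylov subspace, which yields an iterate $\mathbf x_k$ and a multiplier $\lambda_k$. Its convergence is studied in [6–8].

The MRTR method of Zhang and Feng [9] keeps $\lambda_k$ and, in the manner of MINRES [10], replaces $\mathbf x_k$ by the vector $\widetilde{\mathbf x}_k$ of least residual in the same subspace. Their main result [9, Theorem 3.1] bounds $\|\mathbf x_k-\widetilde{\mathbf x}_k\|$ and $\big|\|\mathbf x_k\|-\|\widetilde{\mathbf x}_k\|\big|$. The proof in [9], which is the only one we know, has three ingredients:

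- a rank-one formula for $\widetilde{\mathbf x}_k-\mathbf x_k$, obtained from the Sherman–Morrison–Woodbury formula;
- a bound on the last coordinate of the projected GLTR solution, quoted from [8];
- the decay theorem for functions of banded matrices [11, Theorem 14.1], which goes back to Benzi and Golub [12] and rests on Bernstein's theorem on polynomial approximation of functions analytic in an ellipse.

The point of this paper is that the third ingredient is unnecessary. The matrix entry that it estimates is an explicit positive multiple of the coordinate in the second ingredient. This relation and the bound on the coordinate both follow from the single identity (3.2) below, and the rank-one formula is checked by substitution. Apart from the optimality conditions that define $\lambda_k$, the proof uses only the spectral theorem and the defining properties of Chebyshev polynomials.

The individual tools are known. The rank-one formula is [9, Eq. (3.5)]. The Chebyshev step is the classical argument for CG; compare [7, Section 4]. The use of zero entries in powers of a banded matrix is basic to [12, 13], and interpolation at Ritz values is standard for Krylov methods [14]. The relation (3.1b) can also be deduced from the known divided-difference formula for the corner entry of a function of a Hessenberg matrix; see [15, Theorem 2]. Our contribution is to use this relation to remove the decay theorem from the proof, which also sharpens the result.

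Section 2 describes the two methods and states the theorem of [9]. Section 3 contains the proof and some consequences, and Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the $i$-th coordinate vector, and $H\succ\mathbf 0$ ($H\succcurlyeq\mathbf 0$) when $H$ is symmetric positive definite (semidefinite). Arithmetic is exact, and $0^0=1$.

## 2. Preliminaries

### 2.1. The GLTR and MRTR iterates

Let $\beta_0=\|\mathbf g\|$. Started from $\mathbf q_1=\mathbf g/\beta_0$, the Lanczos process generates orthonormal vectors $\mathbf q_1,\mathbf q_2,\dots$ such that

$$AQ_k=Q_kT_k+\beta_k\mathbf q_{k+1}\mathbf e_k^T,\qquad Q_k=(\mathbf q_1,\dots,\mathbf q_k). \tag{2.1}$$

Here $T_k$ is symmetric and tridiagonal, with nonzero off-diagonal entries $\beta_1,\dots,\beta_{k-1}$. We allow every $k\ge1$ up to and including the step at which $\beta_k=0$; at that step the last term of (2.1) is absent.

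The GLTR iterate is $\mathbf x_k=Q_k\mathbf y_k$, where $\mathbf y_k$ solves (1.1) with $(A,\mathbf g)$ replaced by $(T_k,\beta_0\mathbf e_1)$. By the optimality conditions [1, 2], the multiplier $\lambda_k\ge0$ satisfies

$$H_k:=T_k+\lambda_kI\succcurlyeq\mathbf 0,\qquad H_k\mathbf y_k=-\beta_0\mathbf e_1,\qquad \|\mathbf y_k\|\le\Delta. \tag{2.2}$$

In fact $H_k\succ\mathbf 0$, as is known from [5]. Indeed, $H_k\mathbf v=\mathbf 0$ implies $\beta_0v_1=-\mathbf v^TH_k\mathbf y_k=0$, and the rows of $H_k\mathbf v=\mathbf 0$ then give $v_2=\dots=v_k=0$ in turn.

The MRTR iterate is $\widetilde{\mathbf x}_k=Q_k\widetilde{\mathbf y}_k$, where $\widetilde{\mathbf y}_k$ minimizes over $\mathbf z\in\mathbb R^k$ the function

$$\|(A+\lambda_kI)Q_k\mathbf z+\mathbf g\|^2=\|H_k(\mathbf z-\mathbf y_k)\|^2+\beta_k^2(\mathbf e_k^T\mathbf z)^2. \tag{2.3}$$

The equality follows from (2.1) and (2.2). This function is strictly convex, so $\widetilde{\mathbf y}_k$ is the unique solution of

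$$H_k^2(\mathbf y_k-\mathbf z)=\beta_k^2(\mathbf e_k^T\mathbf z)\,\mathbf e_k. \tag{2.4}$$

### 2.2. The comparison theorem

Let $0<\theta_1\le\dots\le\theta_k$ be the eigenvalues of $H_k$, and put

$$\kappa_k=\frac{\theta_k}{\theta_1},\qquad \rho_k=\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1},\qquad \gamma_k=\frac{\beta_k^2}{1+\beta_k^2\,\mathbf e_k^TH_k^{-2}\mathbf e_k},\qquad \xi_k=\gamma_k\|H_k^{-2}\mathbf e_k\|.$$

In [9, Lemma 3.1], the decay theorem supplies constants $C$ and $0<q<1$ such that

$$|\mathbf e_1^TH_k^{-3}\mathbf e_k|\le Cq^{k-1}. \tag{2.5}$$

With $\zeta_k=C\gamma_k\beta_0\Delta$, the assertions of [9, Theorem 3.1] are

$$\|\mathbf x_k-\widetilde{\mathbf x}_k\|\le2\xi_k\Delta\,\rho_k^{k-1}, \tag{2.6a}$$

$$\big|\|\mathbf x_k\|-\|\widetilde{\mathbf x}_k\|\big|\le\frac{4(\xi_k^2\Delta^2+\zeta_k)}{\|\mathbf x_k\|+\|\widetilde{\mathbf x}_k\|}\,\rho_k^{k-1}q^{k-1}. \tag{2.6b}$$

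The symbol $\kappa_k$ is not explicitly defined in [9], and we read it as the condition number of $H_k$. If $A+\lambda_kI\succ\mathbf 0$, the condition number of that matrix is at least $\kappa_k$, so the bounds hold with it as well.

## 3. Main results

In the proofs we fix $k$ and omit it from $H_k$, $\mathbf y_k$, $\widetilde{\mathbf y}_k$, $\rho_k$ and $\gamma_k$. Set

$$\eta=\mathbf e_k^T\mathbf y,\qquad h=\sum_{1\le i\le j\le k}\frac1{\theta_i\theta_j},\qquad\text{so that}\qquad \frac1{\theta_1^{2}}\le h\le\frac{k(k+1)}{2\theta_1^2}.$$

**Lemma 3.1.** *At every step $k\ge1$,*

$$|\eta|\le2\rho^{k-1}\|\mathbf y\|, \tag{3.1a}$$

$$\mathbf e_k^TH^{-2}\mathbf y=h\eta. \tag{3.1b}$$

*Proof.* Both claims are immediate for $k=1$. Let $k\ge2$, so that $H$ is not diagonal and $\theta_1<\theta_k$. Since $H$ is tridiagonal, the last coordinate of $H^j\mathbf y=-\beta_0H^{j-1}\mathbf e_1$ vanishes for $1\le j\le k-1$. Hence

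$$\mathbf e_k^Tp(H)\mathbf y=p(0)\,\eta\qquad\text{for every polynomial $p$ of degree at most } k-1. \tag{3.2}$$

For (3.1a), let $P$ be the Chebyshev polynomial of degree $k-1$ and take

$$p(t)=P\Big(\frac{\theta_k+\theta_1-2t}{\theta_k-\theta_1}\Big)\Big/P\Big(\frac{\theta_k+\theta_1}{\theta_k-\theta_1}\Big).$$

The numerator has modulus at most $1$ on $[\theta_1,\theta_k]$, and the denominator equals $P\big(\frac12(\rho+\rho^{-1})\big)=\frac12(\rho^{k-1}+\rho^{1-k})$. Thus $p(0)=1$ and $\|p(H)\|\le2\rho^{k-1}$, and (3.2) gives (3.1a).

For (3.1b), define $p$ by

$$1-t^2p(t)=\Big(1+\sum_{i=1}^k\frac t{\theta_i}\Big)\prod_{i=1}^k\Big(1-\frac t{\theta_i}\Big).$$

The right-hand side has degree $k+1$ and expands as $1-ht^2+\cdots$. So $p$ is a polynomial of degree $k-1$ with $p(0)=h$. The right-hand side also vanishes at every $\theta_i$, so $p(H)=H^{-2}$, and (3.2) gives (3.1b). □

The next theorem contains (2.6a), a stronger form of (2.6b), and the existence of the constants in (2.5).

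**Theorem 3.1.** *The following hold at every step $k\ge1$.*

(i) $\|\mathbf x_k-\widetilde{\mathbf x}_k\|\le2\xi_k\Delta\,\rho_k^{k-1}$.

(ii) *For any $C$ and $q$ satisfying (2.5), and with $\zeta_k=C\gamma_k\beta_0\Delta$,*

$$0\le\|\mathbf x_k\|-\|\widetilde{\mathbf x}_k\|\le\frac{4\zeta_k}{\|\mathbf x_k\|+\|\widetilde{\mathbf x}_k\|}\,\rho_k^{k-1}q^{k-1}.$$

(iii) *If the spectrum of $H_k$ lies in $[a,b]$ with $a>0$, and $\rho_*=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, then (2.5) holds for every $q\in(\rho_*,1)$ with*

$$C=2a^{-3}(1-\rho_*/q)^{-3}.$$

*Proof.* Put $\mathbf w=H^{-2}\mathbf e_k$. For $\mathbf z=\mathbf y-\gamma\eta\mathbf w$, both sides of (2.4) equal $\gamma\eta\mathbf e_k$, because $\beta_k^2(1-\gamma\mathbf e_k^T\mathbf w)=\gamma$. Therefore

$$\widetilde{\mathbf y}=\mathbf y-\gamma\eta\mathbf w. \tag{3.3}$$

So $\|\mathbf x_k-\widetilde{\mathbf x}_k\|=\xi_k|\eta|$, and (i) follows from (3.1a) and $\|\mathbf y\|\le\Delta$.

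By (3.3) and (3.1b),

$$\|\mathbf x_k\|^2-\|\widetilde{\mathbf x}_k\|^2=\gamma\eta^2\big(2h-\gamma\|\mathbf w\|^2\big).$$

Since $\gamma\|\mathbf w\|^2\le\theta_1^{-2}\gamma\|H^{-1}\mathbf e_k\|^2\le\theta_1^{-2}\le h$, we obtain

$$\gamma h\eta^2\le\|\mathbf x_k\|^2-\|\widetilde{\mathbf x}_k\|^2\le2\gamma h\eta^2. \tag{3.4}$$

Now $|\eta|\le2\Delta\rho^{k-1}$, while (3.1b) and (2.2) give $h|\eta|=\beta_0|\mathbf e_1^TH^{-3}\mathbf e_k|\le\beta_0Cq^{k-1}$. The right-hand side of (3.4) is thus at most $4\zeta_k\rho^{k-1}q^{k-1}$. Division by $\|\mathbf x_k\|+\|\widetilde{\mathbf x}_k\|>0$ proves (ii).

Finally, $\|\mathbf y\|\le\beta_0/a$ and $\rho\le\rho_*$, so Lemma 3.1 gives

$$|\mathbf e_1^TH^{-3}\mathbf e_k|=h|\eta|/\beta_0\le k(k+1)\,a^{-3}\rho_*^{k-1}.$$

For $s=\rho_*/q<1$ we have $k(k+1)s^{k-1}\le\sum_{j\ge1}j(j+1)s^{j-1}=2(1-s)^{-3}$. This proves (iii). □

**Remark 1.** The Lanczos process has finitely many steps and every $H_k$ is positive definite, so one interval $[a,b]$ serves for all $k$. Part (iii) then gives constants that can be chosen from $a$ and $b$ alone, with no further dependence on $k$ or $n$. Part (ii) holds for every pair satisfying (2.5), so it implies (2.6b) however the constants of [9] are chosen. In particular, it does not require $q\ge\rho_k$, which is used implicitly in [9] to absorb the term $\xi_k^2\Delta^2$.

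**Remark 2.** In [9, Lemma 3.1], $q$ is said to depend only on the function $t^{-3}$. If $C$ may depend on the whole problem, then any fixed $q\in(0,1)$ is admissible, because there are finitely many steps, and (ii) applies. If $C$ is to depend only on $[a,b]$ and $q$, then the threshold $\rho_*$ in (iii) cannot be lowered.

To see this, let $a<b$, and let $A$ be tridiagonal with diagonal entries $(a+b)/2$ and off-diagonal entries $c=(b-a)/4$. Take $\mathbf g=\mathbf e_1$ and $\Delta=1/a$. Then $\lambda_k=0$, and $H_k$ is the leading $k\times k$ block of $A$, with spectrum in $(a,b)$. The three-term recurrence for determinants gives $\det H_k=(c/\rho_*)^k(1-\rho_*^{2k+2})/(1-\rho_*^2)$. By (3.1b) and Cramer's rule,

$$|\mathbf e_1^TH_k^{-3}\mathbf e_k|=\frac{h\,c^{k-1}}{\det H_k}\ge\frac{1-\rho_*^2}{b^2c}\,\rho_*^k.$$

Since $n$ and $k\le n$ are arbitrary, (2.5) forces $q\ge\rho_*$.

The same formulas yield a norm bound free of $C$ and $q$, and they recover the residual inequality of [9, Theorem 3.2].

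**Corollary 3.1.** *If $\|\mathbf x_k\|=\Delta$, then*

$$0\le\Delta-\|\widetilde{\mathbf x}_k\|\le\frac{4k(k+1)\gamma_k\Delta}{\theta_1^2}\,\rho_k^{2(k-1)}.$$

*At any step with $\beta_k\ne0$,*

$$\|(A+\lambda_kI)\widetilde{\mathbf x}_k+\mathbf g\|<\|(A+\lambda_kI)\mathbf x_k+\mathbf g\|.$$

*Proof.* For the first claim, insert (3.1a) and $2h\le k(k+1)\theta_1^{-2}$ into (3.4), and divide by $\Delta+\|\widetilde{\mathbf x}_k\|\ge\Delta$.

For the second, (2.3) and (3.3) show that the squared residual norms are $\gamma\eta^2$ and $\beta_k^2\eta^2$, respectively, and $\gamma<\beta_k^2$. Moreover $\eta\ne0$, since otherwise rows $k,k-1,\dots,2$ of $H\mathbf y=-\beta_0\mathbf e_1$ would give $\mathbf y=\mathbf 0$. □

**Remark 3.** By Theorem 3.1(ii), the MRTR iterate always lies in the trust region. This fact can also be deduced from the monotonicity of the norms of CG iterates [3] together with residual smoothing [16]. The estimate (3.4) additionally determines the difference of the squared norms to within a factor of two.

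## 4. Conclusions

Both bounds of Zhang and Feng follow from the identity (3.2). A Chebyshev polynomial bounds the last coordinate of $\mathbf y_k$, and the polynomial interpolating $t^{-2}$ at the eigenvalues of $H_k$ reduces the difference of the norms to that same coordinate. No decay theorem for matrix functions is needed, and the term $\xi_k^2\Delta^2$ in (2.6b) can be deleted.
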